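\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Matrix quadratic integrate-and-fire neurons:\\
Exactly solvable finite-voltage neurons that approximate any monotone $f$--$I$ curve and tonic spike waveform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct smooth spiking neurons whose voltage stays finite and in which all input enters as a current added to the voltage equation.
With Lorentzian heterogeneity and independent Cauchy noise, an infinite ensemble has an exact finite-dimensional description of its firing rate and mean voltage, built on one complex matrix Riccati equation.
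These neurons are universal for constant currents.
On any compact set of currents excluding the rheobase, they approximate any continuous nondecreasing $f$--$I$ curve, together with any continuous family of rest potentials and spike waveforms.
The dimension depends on the accuracy, and grows only polylogarithmically for a threshold-linear $f$--$I$ curve.
The scalar case has Cestnik's two-phase neuron as a fast-relaxation limit and extends it exactly to phase-independent Cauchy noise.
The phase response curve remains sinusoidal, and time-varying conductance inputs are not covered.
\end{abstract}

\maketitle

Heuristic firing-rate models accept any transfer function~\cite{wc}, but they are not exact descriptions of spiking neurons.
Exact firing-rate equations exist for quadratic integrate-and-fire (QIF) neurons~\cite{ek} with Lorentzian heterogeneity~\cite{oa,lbs,mpr} or Cauchy noise~\cite{tp,tanaka,pcp,cm}.
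Their price is a very particular neuron, with a voltage that diverges at each spike and the frequency--current ($f$--$I$) curve $r=\sqrt I/\pi$.
How much of this price is necessary?

Cestnik~\cite{cestnik} removed the divergence by folding the QIF voltage into two phases.
That neuron keeps the QIF spike timing, and inputs must act differently in its two phases. Phase-independent Cauchy noise was left open.
No change of the voltage variable can improve the timing: if the coefficients of $\dot v=av^2+bv+c$ are affine in the current, then $\pi^2r^2=ac-b^2/4$ is a polynomial of degree at most two in $I$.

Here we show that exact solvability is compatible, to any accuracy, with any constant-current behavior that consists of rest and tonic spiking at a nondecreasing rate.
The construction has two parts.
A matrix Riccati equation with a rank-one input generates the spike times, and its coefficients encode the $f$--$I$ curve.
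Gating variables then carry the passage through infinity, so that the voltage stays finite and receives every input additively.

\emph{Matrix QIF neuron. }
A neuron is specified by a rational function $m$, a complex polynomial $\sigma$ in two variables, and a rate $\gamma>0$.
We require $m=p/q$ to be \emph{admissible}: $p$ and $q$ are coprime real polynomials, $p$ is monic of degree $n>\deg q$, $m(0)=0$, and $q>0$, $m'>0$ on $[0,\infty)$.
Then $m$ is a bijection of $[0,\infty)$.

Neither $p$ nor $q$ has a positive root.
Splitting the roots of $p(-s^2)$ and $q(-s^2)$ between the left and right half-planes therefore gives coprime real polynomials $a$ (monic) and $b$ with
\begin{equation}\label{eq:factor}
a(s)a(-s)=p(-s^2)\,,\qquad b(s)b(-s)=q(-s^2)\,.
\end{equation}
Choose a real $n\times n$ matrix $M$ and vectors $\e,\g\in\R^n$, for instance in companion form, such that
\begin{equation}\label{eq:realize}
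\det(s-M)=a(s)\,,\qquad \g^T(s-M)^{-1}\e=b(s)/a(s)\,.
\end{equation}
Since $b/a$ is in lowest terms, $(M,\g)$ is observable: $\g^Te^{Mt}k$ vanishes on an interval only if $k=0$.

The state consists of a voltage $v\in\R$ and two gating variables, a real symmetric $n\times n$ matrix $W$ and a number $w\in\R$.
Abbreviate
\begin{equation}\label{eq:abbr}
X=W+v\,\e\e^T,\qquad x=w+v\,,\qquad
\zeta(X)=\frac{\det(1+iX)}{\det(1-iX)}\,,\qquad
S(X,x)=\re\sigma\big(\zeta(X),\zeta(x)\big)\,.
\end{equation}
Neuron $j$, which receives the current $I_j(t)$, obeys
\begin{equation}\label{eq:micro}
\begin{aligned}
\dot v&=f+I_j(t)\,,\qquad\qquad f=\gamma\,[S(X,x)-v]\,,\\
\dot W&=X\g\g^TX+MX+XM^T-f\,\e\e^T,\\
\dot w&=-x-f\,.
\end{aligned}
\end{equation}
As in a current-balance model, the input appears only in the voltage equation, and the gating variables feel it only through $v$.

The matrix $W$ is a coordinate on a compact manifold, as $\tan\vartheta$ is for an angle $\vartheta$.
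Let $\Lambda_n$ be the connected manifold of Lagrangian planes in $\R^{2n}$. These are the column spans of real rank-$n$ matrices $F=\binom YP$ with $n\times n$ blocks and $Y^TP$ symmetric.
Where $\det Y\neq0$, the plane is represented by the symmetric matrix $PY^{-1}$.
Adding $v\,\e\e^T$ to that matrix is the diffeomorphism $P\mapsto P+v\,\e\e^TY$, which leaves $Y$ unchanged.
A \emph{spike} occurs when $\det Y=0$, and is counted with multiplicity $\dim\ker Y$.

In the variables $(X,x,v)$, Eq.~\eqref{eq:micro} becomes
\begin{equation}\label{eq:skew}
\dot X=X\g\g^TX+MX+XM^T+I_j\,\e\e^T,\qquad
\dot x=-x+I_j\,,\qquad
\dot v=\gamma(S-v)+I_j\,.
\end{equation}
The first equation is induced, through $X=PY^{-1}$, by the linear Hamiltonian system
\begin{equation}\label{eq:lin}
\dot F=H(I_j)F\,,\qquad
H(I)=\begin{pmatrix}-M^T&-\g\g^T\\ I\,\e\e^T&M\end{pmatrix}=H(0)+IE\,.
\end{equation}
Here $E$ has rank one and $E^2=0$.
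The function $\zeta=\det(Y+iP)/\det(Y-iP)$ is analytic on $\Lambda_n$ and has modulus one (see Lemma~\ref{lem:frames}).
Hence Eq.~\eqref{eq:micro} is a real-analytic system on $\R^2\times\Lambda_n$, without resets or blow-up.
For bounded currents, $|v(t)|\le|v(0)|e^{-\gamma t}+\sup|S|+\sup|I_j|/\gamma$.

\emph{Which neurons can be imitated? }
We measure currents from the rheobase, so that firing starts at $I=0$.

\begin{theorem}\label{thm:single}
(a) Let $m$ be admissible and let the current $I$ be constant.
If $I<0$, almost every trajectory of Eq.~\eqref{eq:micro} converges exponentially to one nonspiking equilibrium.
If $I>0$, almost every trajectory converges exponentially to one limit cycle with a single spike per period. Its rate $r(I)$ is given by
\begin{equation}\label{eq:fI}
I=m(\pi^2r^2)\,.
\end{equation}

(b) Let $\K\subset\R\setminus\{0\}$ be compact.
Let $r_*:\K\to[0,\infty)$ be continuous and nondecreasing, and zero for $I<0$.
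Let $v_*(I,\theta)$ be a continuous real function on $\K\times\R/\Z$ that does not depend on $\theta$ for $I<0$.
For every $\varepsilon>0$ there are $m,\sigma,\gamma$ such that, for all $I\in\K$, the attractor in (a) satisfies
\begin{equation}\label{eq:approx}
|r(I)-r_*(I)|<\varepsilon\,,\qquad
\sup_t\big|v(t)-v_*\big(I,r(I)t\big)\big|<\varepsilon\,.
\end{equation}
Here $r(I)=0$ for $I<0$, and $t=0$ is a spike time for $I>0$.
\end{theorem}

The targets $r_*$ and $v_*$ may come from a recording or from a detailed model.
An $f$--$I$ curve that jumps at the rheobase is allowed, because $0\notin\K$.
We prove the theorem after treating the ensemble.

\emph{Ensemble and ansatz. }
Consider infinitely many neurons with currents
\begin{equation}\label{eq:input}
I_j(t)=I(t)+\eta_j+\Gamma\dot L_j(t)\,.
\end{equation}
The common input $I(t)$ is any continuous function.
The $\eta_j$ are Lorentzian with center $\eta_0$ and half-width $\Delta\ge0$.
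The $L_j$ are Cauchy processes with jump measure $dz/(\pi z^2)$, and $\Gamma\ge0$.
A noise kick of size $z$ shifts $v$ by $z$ and leaves $W$ and $w$ unchanged, at every phase of the spike.
Equivalently, it maps $(F,x)$ to $((1+zE)F,x+z)$.

Let $Q_0$ be a complex symmetric matrix with $\im Q_0$ positive semidefinite, let $\im\chi_0\ge0$, and let $V_0\in\R$.
Our ansatz for the initial state is
\begin{equation}\label{eq:ansatz}
X_j(0)=\re Q_0+z_j\im Q_0\,,\qquad
x_j(0)=\re\chi_0+z_j\im\chi_0\,,\qquad v_j(0)=V_0\,,
\end{equation}
with standard Lorentzian $z_j$. All $z_j,\eta_j,L_j$ are independent.
For real $Q_0$ and $\chi_0$, all neurons start in the same state.

Brackets denote the ensemble average.
If $N_j(t)$ counts spikes in $(0,t]$, the firing rate is $d\langle N_j\rangle/dt$.
The currents~\eqref{eq:input} give the voltages Lorentzian tails, so the mean voltage is a principal value, as in Ref.~\cite{mpr}.
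We define it as $\lim_{B\to\infty}\langle[v_j]_B\rangle$, where $[v]_B=\max(-B,\min(v,B))$.

\emph{Closed macroscopic dynamics. }
Put $\hat I(t)=I(t)+\eta_0+i(\Delta+\Gamma)$ and consider
\begin{equation}\label{eq:macro}
\begin{gathered}
\dot Q=Q\g\g^TQ+MQ+QM^T+\hat I\,\e\e^T,\qquad R=\frac1\pi\im[\g^TQ\g]\,,\\
\dot\chi=-\chi+\hat I\,,\qquad \dot V=\gamma\,[S(Q,\chi)-V]+I+\eta_0\,.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:macro}
Let $m$ be admissible and $\Delta+\Gamma>0$.

(a) The solution of Eq.~\eqref{eq:macro} starting at $(Q_0,\chi_0,V_0)$ exists for all $t\ge0$, and $\im Q$ is positive definite for $t>0$.
The ensemble~\eqref{eq:input}--\eqref{eq:ansatz} has firing rate $R(t)$ and mean voltage $V(t)$.
Moreover, $\langle\zeta(X_j)^k\rangle=\zeta(Q)^k$ for all $k\ge1$.

(b) Let $I(t)$ be bounded. Replace~\eqref{eq:ansatz} by any distribution of initial states that has finite $X_j(0)$ and is independent of $\eta_j$ and $L_j$.
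Then the firing rate differs from $R(t)$ by $O(e^{-ct})$, for some $c>0$.
\end{theorem}

The rate thus obeys $n(n+1)$ real equations, and the mean voltage needs three more.
For $m(\lambda)=\lambda$ we can take $M=0$ and $\e=\g=1$, and the equation for $Q$ is that of Ref.~\cite{mpr}.
In an infinite ensemble, recurrent input is by definition a deterministic functional of $R$ and $V$.
Part (a) holds for every continuous input, so a coupling such as $I=I_{\rm ext}+JR$ can be inserted directly in Eq.~\eqref{eq:macro}.
The result is exact for as long as its solution exists.

\emph{Why is the reduction exact? }
The reason is that Eq.~\eqref{eq:lin} extends to currents in the upper half-plane, and the spike count extends with it as a harmonic function.
We first note that a Schur complement and Eqs.~\eqref{eq:factor}--\eqref{eq:realize} give
\begin{equation}\label{eq:char}
\det\big(s-H(I)\big)=(-1)^na(s)a(-s)\Big[1-I\,\frac{b(s)b(-s)}{a(s)a(-s)}\Big]
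=(-1)^n\big[p(-s^2)-I\,q(-s^2)\big]\,.
\end{equation}
It follows that \emph{no eigenvector of $H(I)$ lies in $\ker E$}.
Such a vector would be an eigenvector for every $I$, with the same eigenvalue $s$, and $-s^2$ would be a common root of $p$ and $q$.

Call a complex rank-$n$ matrix $F=\binom YP$ a \emph{frame} if $Y^TP$ is symmetric and $G=(Y^*P-P^*Y)/2i$ is positive semidefinite.
Define
\[
D=\det(Y-iP)\,,\qquad C=(Y+iP)(Y-iP)^{-1}\,.
\]
The matrix $C$ depends only on the span of $F$, and $\zeta=\det C$.

\begin{lemma}\label{lem:frames}
Every frame has $D\ne0$, $C=C^T$ and $\|C\|\le1$.
Frames are preserved by Eq.~\eqref{eq:lin} when $\im I\ge0$, and by $1+zE$ when $\im z\ge0$.
If $I(t)$ is locally bounded and measurable and $\im I$ is a positive constant, then for $t>0$ we have $\|C\|<1$, $\det Y\ne0$ and $\im PY^{-1}>0$.
\end{lemma}

\begin{proof}
The identity $(Y-iP)^*(Y-iP)-(Y+iP)^*(Y+iP)=4G$ shows that $(Y-iP)c=0$ implies $Fc=0$, so $D\neq0$.
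It also gives $\|C\|\le1$, with strict inequality if $G>0$.
Symmetry of $C$ is equivalent to symmetry of $Y^TP$, which the evolution and the kicks preserve.
Along Eq.~\eqref{eq:lin} we have $\dot G=(\im I)\,Y^*\e\e^TY$, and a kick adds $(\im z)\,Y^*\e\e^TY$ to $G$. Thus frames are preserved.

Let $\im I>0$, and suppose that $c^*G(t)c=0$ for some $t>0$ and $c\ne0$.
Then $EFc=0$ on $[0,t]$, so $Fc$ evolves under $H(0)$ and spans an $H(0)$-invariant subspace of $\ker E$.
This subspace contains an eigenvector, which is impossible. Hence $G>0$.
Then $Y$ is invertible and $\im PY^{-1}=(Y^{-1})^*GY^{-1}>0$.
\end{proof}

For symmetric $X$ with $\im X\ge0$, the eigenvalues of $1-iX$ lie in the right half-plane. We set
\begin{equation}\label{eq:ell}
\ell(X)=\im\tr\Log(1-iX)=-\im\tr\Log(1+C)\,,\qquad |\ell|<n\pi/2\,.
\end{equation}
For a trajectory with $Y(0)=1$, let $\alpha(t)$ be the argument of $D$, continued from $\alpha(0)=\ell(X(0))$.
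At a kick we continue it along the segment $(1+zE)F$.
For a complex trajectory $Q=PY^{-1}$ with $\im I>0$, we have $D=\det(1-iQ)\det Y$ and $\frac d{dt}\log\det Y=-\tr M-\g^TQ\g$. Therefore
\begin{equation}\label{eq:ccount}
\ell(Q(t))-\alpha(t)=\int_0^t\im[\g^TQ\g]\,ds\ \ge0\,.
\end{equation}

On a real trajectory the same expression counts spikes.
Noisy trajectories are defined path by path: if $Z(t)=\int_0^tI_j$ is the injected charge, then $(1-ZE)F$ solves a linear equation with the locally bounded matrix $(1-ZE)H(0)(1+ZE)$.
In particular $Y$ is continuous and the evolution is symplectic.

\begin{lemma}\label{lem:count}
On a real trajectory the spike times are isolated.
If $Y(0)=1$, $\det Y(t)\ne0$, and no kick coincides with a spike, then
\begin{equation}\label{eq:count}
\ell(X(t))-\alpha(t)=\pi N(t)\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t_0$. The polynomial $\det[P(t_0)-\lambda Y(t_0)]$ is nonzero at $\lambda=-i$, so $B=P(t_0)-\lambda Y(t_0)$ is invertible for some real $\lambda$.
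Let $\tilde F$ be the solution with $\tilde Y(t_0)=1$ and $\tilde P(t_0)=\lambda$.
The Wronskian $\tilde Y^TP-\tilde P^TY$ is constant and equals $B$.
Near $t_0$ put $\tilde X=\tilde P\tilde Y^{-1}$ and $\Sigma=\tilde Y^{-1}YB^{-1}$.
Using $P=\tilde XY+\tilde Y^{-T}B$, we find
\[
\dot\Sigma=-\tilde Y^{-1}\g\g^T\tilde Y^{-T},\qquad
X=\tilde X+\tilde Y^{-T}\Sigma^{-1}\tilde Y^{-1}.
\]
The matrix $\Sigma$ is symmetric at $t_0$, because $B^TY(t_0)$ is, and so it stays symmetric.

It is also strictly decreasing.
Otherwise some nonzero $k=\tilde Y^{-T}c$ would satisfy $\g^Tk=0$ on an interval. There $\dot k=(M+\tilde X\g\g^T)k=Mk$, which contradicts observability.
Each ordered eigenvalue of $\Sigma$ therefore vanishes at most once near $t_0$, so spikes are isolated.
The formula for $X$ shows that $X$ is bounded below just before a spike and bounded above just after it.

Between spikes $\det Y$ is real and nonzero, so $\ell-\alpha$ is a constant multiple of $\pi$, also along kicks.
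At a spike of multiplicity $d$, both $\alpha$ and $C$ are continuous, and $1+C=2Y(Y-iP)^{-1}$ has a $d$-dimensional kernel.
So exactly $d$ eigenvalues $\lambda_k$ of $X$ diverge. They leave through $+\infty$ and return from $-\infty$.
Thus $\ell=-\sum_k\arctan\lambda_k$ increases by $d\pi$.
\end{proof}

\emph{Averaging over noise and heterogeneity. }
We can now prove Theorem~\ref{thm:macro}.
Existence of $Q$ and positivity of $\im Q$ follow from Lemma~\ref{lem:frames}.

Since $Y$ is continuous and spikes are isolated, the compensation formula for the jumps of $L_j$ shows that almost surely no kick coincides with a spike.
By Fubini's theorem, for almost every $T$ we also have $\det Y(T)\ne0$ almost surely. Call such times regular.

Let $\Phi$ be one of two observables at time $T$: the real part of a polynomial in $\zeta(x)$ and the entries of $C$, or, for regular $T$, the angle $\alpha$.
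The first is bounded. The second is at most $n\pi/2$ by Eq.~\eqref{eq:count}.
In both cases we may average over $L_j$, $z_j$ and $\eta_j$ in turn. We claim that
\begin{equation}\label{eq:claim}
\langle\Phi\rangle=\text{the value of $\Phi$ on the solution $(Q,\chi)$ of Eq.~\eqref{eq:macro}}\,.
\end{equation}

\emph{Step 1: noise.}
Fix $\eta_j=\eta$ and $z_j$.
Start a noiseless trajectory from $(F,x)$ at time $t$, drive it with the current $I+\eta+i\Gamma$, and let $\Psi(t,F,x)$ be its value of $\Phi$ at time $T$.
For $\Phi=\alpha$, the state includes the chosen branch of $\arg D$.
For a real state, the function
\[
k(z)=\Psi\big(t,(1+zE)F,\,x+z\big)
\]
is harmonic near the closed upper half-plane, by Lemma~\ref{lem:frames}.
It is also bounded on that half-plane.
For the first observable this follows from $\|C\|\le1$ and $|\zeta(x)|\le1$.
For $\alpha$ it holds because $D(T)$ has no zero there and is affine in $z$, as $E$ has rank one.
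Poisson's formula now gives
\[
\frac\Gamma\pi\,\mathrm{p.v.}\!\int_\R\frac{k(z)-k(0)}{z^2}\,dz=\Gamma\,\frac{d}{dy}k(iy)\Big|_{y=0}\,.
\]
The left side is the noise generator applied to $\Psi$. The right side is the effect of the current $i\Gamma$.
Since $\Psi$ is constant along the complex trajectories, it solves the backward equation of the noisy neuron.

The differences $k(z)-k(0)$ depend smoothly on the point of the compact space $\Lambda_n\times(\R\cup\{\infty\})$.
Hence $|k(z)-k(0)|\le\mathrm{const}\cdot\min(1,|z|)$, uniformly in the state and in $t\le T$.
By It\^o's formula, $\Psi$ along the noisy trajectory is a square-integrable martingale.
Averaging over $L_j$ therefore replaces the noise by the current $i\Gamma$.

\emph{Step 2: initial state.}
For $\im z_j\ge0$, Eq.~\eqref{eq:ansatz} defines a frame and gives $\im x_j(0)\ge0$.
The result of Step 1 is harmonic and bounded as a function of $z_j$ in this half-plane. For $\alpha$, boundedness holds because $D(T)$ is a polynomial in $z_j$ with no zero there.
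Poisson's formula replaces $z_j$ by $i$, which gives the initial values $Q_0$ and $\chi_0$.

\emph{Step 3: heterogeneity.}
Let $\Delta>0$, since otherwise nothing remains to be done.
The result of Step 2 is harmonic for $\im\eta>0$ and continuous up to the real axis.
For the first observable it is bounded, and Poisson's formula replaces $\eta$ by $\eta_0+i\Delta$.
For the second, $n\pi/2-\alpha\ge0$ by Eq.~\eqref{eq:ccount}.
By the Herglotz representation, this function is the Poisson integral of its boundary values plus $c_\infty\im\eta$, with $c_\infty\ge0$. We must show that $c_\infty=0$.

Rescaling $P$ by $|\eta|^{1/2}$ in Eq.~\eqref{eq:lin} gives a matrix of norm $O(|\eta|^{1/2})$.
So $D(T)$ is an entire function of $\eta$ of order at most $1/2$.
By Hadamard's theorem it is a constant times $\prod_k(1-\eta/\eta_k)$, with $\sum_k|\eta_k|^{-1}<\infty$.
Between $\eta=0$ and $\eta=iy$, the argument of the $k$th factor changes by at most $\min(\pi,2\pi y/|\eta_k|)$.
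The sum of these bounds is $o(y)$, so $c_\infty=0$. This proves~\eqref{eq:claim}.

\emph{Step 4: rate and voltage.}
Equation~\eqref{eq:claim} gives $\langle\zeta(X_j)^k\rangle=\zeta(Q)^k$ and $\langle S\rangle=S(Q,\chi)$.
By its power series it also applies to $-\im\tr\Log(1+\rho C)$ for $0<\rho<1$.
At a regular time, letting $\rho\to1$ gives $\langle\ell(X_j)\rangle=\ell(Q)$ by bounded convergence.
Equations~\eqref{eq:count}, \eqref{eq:claim} and~\eqref{eq:ccount} then yield $\langle N_j(T)\rangle=\int_0^TR\,dt$.
The left side is monotone in $T$ and the right side is continuous, so the identity holds for all $T$.

Solving the last equation in~\eqref{eq:skew} gives $v_j(t)=A_j+\Xi_j$, where
\[
A_j=e^{-\gamma t}V_0+\int_0^te^{-\gamma(t-s)}(\gamma S+I+\eta_0)\,ds
\]
is bounded and $\Xi_j$ is a centered Lorentzian variable.
We have $\langle[\Xi_j]_B\rangle=0$, while $[A_j+\Xi_j]_B-[\Xi_j]_B$ converges boundedly to $A_j$.
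The mean voltage is therefore $\langle A_j\rangle=V(t)$. This proves part (a).

\emph{Step 5: attraction.}
Conditioning on the initial state shows that the rate in (b) is an average of rates $R$ with real $Q_0$.
It suffices to show that all solutions $Q$ approach each other at a uniform exponential rate.

Every symmetric $C$ with $\|C\|\le1$ comes from the frame $Y=1+C$, $P=i(1-C)$.
By Lemma~\ref{lem:frames}, evolution over a unit time maps this closed ball holomorphically into its interior.
Inputs on a unit interval with a given bound form a weak-$*$ compact set, and the propagator of Eq.~\eqref{eq:lin} depends continuously on them, as its iterated-integral series shows.
So all these maps take values in one smaller ball $\|C\|\le\rho<1$.

The Earle--Hamilton estimate~\cite{eh} states that a holomorphic self-map of a bounded domain, with image at positive distance from the boundary, contracts the Carath\'eodory metric. The factor is less than one and depends only on that distance and the diameter.
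On $\|C\|\le\rho$ this metric is comparable to the norm, and $Q$ is a Lipschitz function of $C$.
Part (b) follows. \hfill$\square$

\emph{Where do the $f$--$I$ curve and the waveform come from? }
We turn to Theorem~\ref{thm:single}.
Let $U^+$, $U^-$ and $U^0$ be the unstable, stable and center subspaces of $H(I)$.
Since $H(I)$ is Hamiltonian, $U^\pm$ are isotropic, have equal dimensions, and have symplectic complements $U^\pm\oplus U^0$.
By Eq.~\eqref{eq:char}, $i\omega$ with real $\omega$ is an eigenvalue exactly when $m(\omega^2)=I$.

\emph{Rest.}
For $I<0$ there is no such eigenvalue, so $U^+$ is an invariant Lagrangian plane.
It has $\det Y\ne0$ because spikes are isolated.
Every plane $\Pi\in\Lambda_n$ with $\Pi\cap U^-=0$ is a graph over $U^+$ and converges to $U^+$ exponentially.

\emph{Tonic spiking.}
For $I>0$ there is exactly one pair $\pm i\omega$, and it is simple because $m'>0$.
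For $0\ne\psi\in U^0$, the planes
\begin{equation}\label{eq:cycle}
U^+\oplus\R\,e^{tH}\psi
\end{equation}
form a periodic orbit in $\Lambda_n$ of period $\pi/\omega$.
Suppose that $\Pi\cap U^-=0$. Then $\Pi+U^-$ has dimension $2n-1$, so its symplectic complement $\Pi\cap(U^-\oplus U^0)$ is a line.
This line is spanned by $\psi+\psi^-$, with $\psi^-\in U^-$ and $0\ne\psi\in U^0$.
The plane $\Pi$ is the sum of this line and a graph over $U^+$, so $e^{tH}\Pi$ approaches~\eqref{eq:cycle} exponentially.

Represent~\eqref{eq:cycle} by a fixed basis of $U^+$ and the column $e^{tH}\psi$.
Then $\det Y=A_1\cos\omega t+A_2\sin\omega t$ with real constants.
They do not both vanish, because spikes are isolated.
So there is exactly one simple spike per period, and $r=\omega/\pi$, which is Eq.~\eqref{eq:fI}.

For either sign of $I$, the planes meeting $U^-$ nontrivially form a proper analytic subset of $\Lambda_n$, which has measure zero.
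By Eq.~\eqref{eq:skew}, $x\to I$ and $v$ converges exponentially to
\begin{equation}\label{eq:filter}
v(t)=\frac I\gamma+\int_0^\infty\gamma e^{-\gamma s}S(t-s)\,ds\,,
\end{equation}
where $S$ is evaluated on the attractor. This proves part (a).

\emph{Choice of $m$.}
Extend $r_*$ to a continuous nondecreasing function on $[0,\infty)$ with $r_*(0)=0$, and add a small positive multiple of $I$.
Then $I\mapsto\pi^2r_*(I)^2$ has a continuous, strictly increasing inverse $\mu$ on $[0,\infty)$.
Fix $\lambda_1>0$ with $\mu(\lambda_1)>\max\K$.
On $[0,\lambda_1]$, approximate $\mu$ by a nondecreasing $C^1$ function vanishing at $0$, and approximate the square root of its derivative by a real polynomial $u$.
For small $\delta>0$, the polynomial
\[
m(\lambda)=\int_0^\lambda\big[u(s)^2+\delta\big]\,ds
\]
is admissible and uniformly close to $\mu$ on $[0,\lambda_1]$.
The inverses are then uniformly close on $\K_+=\K\cap(0,\infty)$.
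This gives the first inequality in~\eqref{eq:approx}. Fix this $m$.

\emph{Choice of $\sigma$.}
In the frame used for~\eqref{eq:cycle}, $D=B_1\cos\omega t+B_2\sin\omega t$ with complex constants.
Since $D$ never vanishes, it traces a nondegenerate ellipse around the origin.
Thus $\zeta=\bar D/D$ runs once around the unit circle $\mathbb T$ per period, strictly monotonically.
Let $\zeta_I(\theta)$ be its value at time $\theta/r(I)$ after the spike.
The spectral subspaces and the simple zero of $\det Y$ depend continuously on $I>0$.
Hence $(I,\theta)\mapsto(I,\zeta_I(\theta))$ is a homeomorphism from $\K_+\times\R/\Z$ onto $\K_+\times\mathbb T$.

We can therefore define a continuous function $h$ on $\K\times\mathbb T$ by $h(I,\zeta_I(\theta))=v_*(I,\theta)$ for $I>0$, and $h(I,\cdot)=v_*(I,0)$ for $I<0$.
By Fej\'er's theorem, $h$ is uniformly close to a finite sum $\re\sum_{k\ge0}c_k(I)\zeta^k$ with continuous coefficients.
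The map $I\mapsto(1+iI)/(1-iI)$ embeds $\K$ as a proper closed subset of $\mathbb T$.
Polynomials are dense in the continuous functions on such a set, by the theorems of Runge and Stone--Weierstrass.
Approximating each $c_k$ in this way gives a polynomial $\sigma$ with $|S-v_*|<\varepsilon/2$ on all attractors with $I\in\K$.

\emph{Choice of $\gamma$.}
On these attractors $S(t)$ does not depend on $\gamma$, and it is bounded and uniformly continuous, uniformly in $I\in\K$.
By Eq.~\eqref{eq:filter}, $|v-S|<\varepsilon/2$ for large $\gamma$. This proves part (b). \hfill$\square$

\emph{Example: the two-phase neuron with Cauchy noise. }
Take $n=1$, $M=0$ and $\e=\g=1$.
For $v_{\min}<0<v_{\max}$, let $S$ be the folding map of Ref.~\cite{cestnik}: $S(X)=X$ on $[v_{\min},v_{\max}]$, and $S(X)=v_{\min}+v_{\max}-v_{\min}v_{\max}/X$ elsewhere.
This is a Lipschitz function of $\zeta(X)\in\mathbb T$, so its Fourier series converges absolutely.
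Hence $S=\re\sigma(\zeta)$, where $\sigma$ is a uniform limit of polynomials on the closed disk. The proof of Theorem~\ref{thm:macro} needs no more than this.
The variable $w$ drops out, and with $W=\tan\vartheta$ the neuron reads
\begin{equation}\label{eq:twophase}
\dot v=f+I_j\,,\qquad
\dot\vartheta=(\sin\vartheta+v\cos\vartheta)^2-f\cos^2\vartheta\,,\qquad
f=\gamma\,[S(v+\tan\vartheta)-v]\,.
\end{equation}
Input, heterogeneity and noise enter identically on the upstroke and the downstroke.
For every $\gamma>0$ the ensemble obeys exactly
\begin{equation}
\dot Q=Q^2+\hat I\,,\qquad \dot V=\gamma\,[V_{\rm tp}(Q)-V]+I+\eta_0\,.
\end{equation}
Here $V_{\rm tp}(Q)$ is the Lorentzian average of $S$, which is the mean voltage in Eq.~(14) of Ref.~\cite{cestnik}.

Now let $\gamma\to\infty$ with the initial state fixed.
The trajectory $X(t)$ does not depend on $\gamma$.
The direct contribution of the input to $v(t)$ is $e^{-\gamma t}Z(t)+\int_0^t\gamma e^{-\gamma(t-s)}[Z(t)-Z(s)]\,ds$.
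So $v(t)\to S(X(t))$, the two-phase voltage, at every $t>0$ without a kick.
The phase-dependent noise that the two-phase model requires is thus the limit of ordinary additive current noise in a neuron with one gating variable.

\emph{Example: $f$--$I$ curves beyond the square root. }
For distinct $\beta,\kappa>0$, the function $m(\lambda)=\lambda(\lambda+\kappa^2)/(\lambda+\beta^2)$ is admissible.
It gives
\[
2\pi^2r^2=I-\kappa^2+\sqrt{(I-\kappa^2)^2+4\beta^2I}\,.
\]
With $M=\left(\begin{smallmatrix}0&1\\0&-\kappa\end{smallmatrix}\right)$, $\g=(1,0)^T$ and $\e=(1,\beta-\kappa)^T$, the exact firing rate is $R=\im Q_{11}/\pi$, where
\begin{equation}
\begin{aligned}
\dot Q_{11}&=Q_{11}^2+2Q_{12}+\hat I\,,\\
\dot Q_{12}&=(Q_{11}-\kappa)Q_{12}+Q_{22}+(\beta-\kappa)\hat I\,,\\
\dot Q_{22}&=Q_{12}^2-2\kappa Q_{22}+(\beta-\kappa)^2\hat I\,.
\end{aligned}
\end{equation}

Power laws $r_*=I^\nu$ with $\nu>1/2$, including the threshold-linear curve, need only $n=O(\log^2(1/\varepsilon))$ on a bounded range of currents.
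To see this, put $\tau=1/(2\nu)\in(0,1)$. We must approximate a constant multiple of
\[
\lambda^\tau=\frac{\sin\pi\tau}\pi\int_\R\frac{\lambda\,e^{\tau s}}{\lambda+e^s}\,ds\,,
\]
which we do by the classical quadrature construction~\cite{stenger}.
The integrand is analytic and decays uniformly in the strip $|\im s|<\pi/2$. For bounded $\lambda$, its $L^1$ norms on horizontal lines are bounded.
Under these conditions the trapezoidal rule with step $h$ has error $O(e^{-\pi^2/h})$ (Theorem 5.1 of Ref.~\cite{tw}).
Keeping only nodes with $|s|\le s_1$ adds $O(e^{-\tau s_1}+e^{-(1-\tau)s_1})$.

So $O(\log^2(1/\delta))$ terms give accuracy $\delta$.
Each term increases with $\lambda$ and vanishes at $0$, and adding $\delta\lambda$ makes the sum admissible.
By Eq.~\eqref{eq:fI}, the error in the rate is $O(\delta^{\min(1,\nu)})$.
Matching the waveform changes only $\sigma$ and $\gamma$, and adds no dimensions.

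\emph{Discussion. }
Neither the diverging voltage, nor the spike shape, nor the square-root $f$--$I$ curve is required for an exact firing-rate equation.
A monotone $f$--$I$ curve can be fitted by an admissible $m$, and Eqs.~\eqref{eq:factor}--\eqref{eq:realize} turn the fit into a spiking neuron and its exact population model.

One feature of the QIF neuron survives.
By the proof of Theorem~\ref{thm:single}(a), a small kick $z$ on the cycle changes the vector $\psi(t)=e^{tH}\psi$ by the $U^0$ component of $zE\psi(t)$, up to $O(z^2)$.
With $\Omega$ the symplectic form, the asymptotic time advance is $z\,\Omega(\psi,E\psi)/\Omega(\psi,H\psi)$ to first order.
The denominator is conserved.
The numerator is $(\e^Ty)^2$, where $y$ is the upper block of $\psi(t)$, and $\e^Ty$ is a nonzero sinusoid.
The phase response curve is therefore always proportional to $1-\cos(2\pi rt+\varphi)$.
The effect of an input depends on its phase, as spike synchronization requires, but the shape of this dependence cannot be chosen.

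There are further limits.
The reduction is exact for the constructed neuron. That neuron imitates its target at constant currents in $\K$, and need not do so for other inputs.
The gating kinetics are designed for solvability and are not channel kinetics.
A gap-junction current $g_0(V-v_j)$ is covered only if $-g_0v$ is counted as part of $f$, so that the kinetics are matched to the fixed conductance $g_0$.
We have not studied finite-size corrections in coupled networks.

Earlier exact treatments of spike shape~\cite{mp,pietras,cestnik} keep the scalar Riccati equation, as do the extensions to adaptation~\cite{pcm} and to complex units~\cite{pc}.
Reference~\cite{cgo} extends the Ott--Antonsen ansatz to spheres.
Lohe~\cite{lohe} obtained partial integrability for identical matrix Riccati units.
Martens and Dharmavaram~\cite{md} placed such reductions of identical units in the theory of Lie systems, and Tokunaga~\cite{tokunaga} classified the planar cases, including limit-cycle oscillators whose phase obeys a scalar Riccati equation.
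To our knowledge, none of these works gives a prescribed $f$--$I$ curve.

Several of our tools are classical.
The replacement of Cauchy disorder by an imaginary shift goes back to Lloyd~\cite{lloyd}, and Theorem~\ref{thm:macro} is a driven matrix version of it.
Lemma~\ref{lem:count} adapts the Maslov count of Sturm oscillation theory~\cite{coppel,arnold}; see Ref.~\cite{fld} for a recent use in disordered systems.
The Riccati equation in~\eqref{eq:skew} is that of Kalman filtering, up to signs, and Step 5 parallels Bougerol's contraction argument~\cite{bougerol}.
What is new here is the neuron~\eqref{eq:micro}, its universality, and its exact population dynamics.

\end{document}
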